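# A Müntz–Szász Theorem for Any-Dimensional Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Levin and Díaz obtain a universal model for graphs of all sizes by parametrizing the homomorphism densities of all simple motifs. We determine how far this family can be thinned by restricting the vertex degrees of the motifs to a set $D\subseteq\mathbb N$. The restricted model is universal on weighted graphs with $n$ nodes if and only if $|D|\ge n$. It is universal across dimensions if and only if $\sum_{d\in D}1/d=\infty$. Thus prime degrees suffice, while square degrees identify every finite graph and still fail. The failure can be almost total: some of these models are universal in every fixed dimension, yet across dimensions they beat a constant predictor by at most $\varepsilon$ on every $1$-Lipschitz target. We also find the exact thresholds for signed weights, where an arithmetic obstruction appears, and for unbounded weights.

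## 1 Introduction

A model for graphs of arbitrary size can be universal in two senses. It may approximate every continuous invariant function on $n$-node graphs, with parameters that depend on $n$. Or it may approximate every continuous function on the space of graph limits, with one choice of parameters for all sizes. Yao, Levin and Díaz [1] develop the second notion. Their graph model spans the homomorphism densities of all simple motifs, and they prove that it is universal in the cut metric. This leaves open how many of these motifs are needed, and whether the two notions need different ones.

> *How much more does a graph model need to be universal across dimensions than to be universal in each of them?*

We answer this question for models defined by the degrees of their motifs. The degree of a vertex is the number of copies of the input in which its variable occurs, so it plays the role of the exponent of a monomial. For nonempty $D\subseteq\mathbb N$, let $\mathcal F_D$ be the span of the densities of the motifs whose degrees all lie in $D$. The model of [1] is $\mathcal F_{\mathbb N}$.

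**Main contributions.**

- (***Fixed dimension***) The class $\mathcal F_D$ is universal on $n$-node weighted graphs exactly when $D$ has at least $n$ elements, whichever they are (Theorem 4.1).
- (***Any dimension***) It is universal on graphons exactly when $S_D:=\sum_{d\in D}1/d$ diverges (Theorem 4.2). Otherwise, on every $1$-Lipschitz target, it improves on the best constant by at most $12\sqrt{S_D}$ (Theorem 4.3).
- (***Larger domains***) For signed weights, the even and odd degrees must each have a divergent sum, and $D$ must contain a number congruent to $2$ modulo $4$ (Theorem 4.4). For unbounded nonnegative weights, we give the exact trade-off between the sparsity of $D$ and the tail of the weights (Theorem 4.5).

The table lists some consequences.

| Degrees $D$ | Every fixed size | Graphons | Signed weights | Tails $e^{-t^\beta}$, $\beta<\infty$ |
|---|---|---|---|---|
| squares | yes | no | no | no |
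| primes | yes | yes | no | no |
| multiples of $q$ | yes | yes | iff $q$ is odd | iff $\beta\ge q/2$ |
| all $d\not\equiv2\pmod 4$ | yes | yes | no | iff $\beta\ge 2/3$ |

**Outline.** Section 2 fixes notation and recalls the classical results we use. Section 3 gives a method for removing constraints on degrees. Section 4 states the thresholds, and Section 5 lists open questions. All proofs are in the appendices.

### 1.1 Related work

**Universality across dimensions.** The framework of [1] builds on the transferability theory of [2]. The density of $\mathcal F_{\mathbb N}$ goes back to [3], and it rests on the theorem that simple motifs determine a bounded kernel [4, 5]. Kunszenti-Kovács [6] extends that theorem to kernels satisfying $\sum_n\|W\|_{2nk}^{-k}=\infty$ for every $k$, and shows that some growth condition is necessary. His condition is imposed on only one of the two kernels being compared, but it fails when $\|W\|_p$ grows like a positive power of $p$. That is the regime of Theorem 4.5. None of these results restricts the degrees.

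**Restricted families of motifs.** Dvořák [7] showed that $2$-degenerate motifs identify all finite graphs, and Roberson [8] showed that motifs of bounded degree do not. Cai and Young [9] characterize indistinguishability over bounded degrees through invariant theory. They also prove that degrees up to three suffice for graphs with nonsingular adjacency matrices. We are not aware of an earlier criterion for an arbitrary set of degrees, either for finite graphs or for graphons.

**Techniques.** Our scalar inputs are the theorems of Müntz–Szász [10] and Fuchs [11], and a lemma of Steinig [12]. Several devices are borrowed:

- Attaching gadgets and interpolating is standard in counting complexity [13].
- Gluing copies of a rooted motif and subdividing edges are used in [4].
- Simulating an edge by a combination of gadgets is the connector method of [14].
- The Blaschke product in Appendix D comes from the classical proof of the Müntz–Szász theorem.

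The difficulty here is that the usual gadgets have forbidden degrees. If $D=3\mathbb N$, for example, there are no leaves, paths or cycles, so neither the degree distribution nor the spectrum of the input is directly available.

## 2 Preliminaries

**Notation.** We write $\mathbb N=\{1,2,\dots\}$. A *kernel* is a symmetric function $W\colon[0,1]^2\to\mathbb R$ that lies in $L^p$ for all $p<\infty$. A *graphon* is a kernel with values in $[0,1]$. The cut norm is $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$. The cut distance $\delta_\square(U,W)$ is the infimum of $\|U-W^\varphi\|_\square$ over measure-preserving relabelings $\varphi$. We identify kernels at distance zero and write $\mathcal W_0$ for the space of graphons. A symmetric $n\times n$ matrix is viewed as a step kernel with $n$ equal steps.

A *motif* is a finite simple graph $F$ without isolated vertices. Its density is
$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}dx_v,$$
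and the empty motif has density one. For $J\subseteq V(F)$, the *rooted density* $t_J(F,W)$ is the function of $(x_v)_{v\in J}$ obtained by integrating only the other variables. Let $\mathcal G_D$ be the set of motifs with all degrees in $D$, so that
$$\mathcal F_D=\operatorname{span}\{t(F,\cdot)\mid F\in\mathcal G_D\}.$$
We write $U\equiv_DW$ if $t(F,U)=t(F,W)$ for all $F\in\mathcal G_D$.

**Graph limits.** We use the following facts.

**Proposition 2.1** ([4, 5, 15]).

1. *The space $\mathcal W_0$ is compact, and finite simple graphs are dense in it.*
2. *Bounded kernels with $U\equiv_{\mathbb N}W$ satisfy $\delta_\square(U,W)=0$.*
3. *For $p>1$, closed $L^p$ balls of symmetric functions are compact in $\delta_\square$. The density $t(F,\cdot)$ is continuous on them when $p$ exceeds the maximum degree of $F$.*

Densities multiply under disjoint unions, so $\mathcal F_D$ is an algebra containing the constants. Let $K$ be a compact set on which the densities are continuous. As in [1], the Stone–Weierstrass theorem shows that $\mathcal F_D$ is dense in $C(K)$ if and only if
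$$U,W\in K,\quad U\equiv_DW\quad\Longrightarrow\quad\delta_\square(U,W)=0.\tag{1}$$

**Lacunary moments.** Let $\beta\in(0,\infty]$. A function $f$ on a finite measure space is *$\beta$-light* if $\|f\|_p\le Cp^{1/\beta}$ for some $C$ and all $p\ge1$. For $\beta=\infty$ this means that $f$ is bounded. For finite $\beta$ it means that $\int\exp(c|f|^\beta)<\infty$ for some $c>0$. Only Section 4.4 needs finite $\beta$.

**Definition 2.2.** A set $D\subseteq\mathbb N$ is *$\infty$-complete* if $S_D=\infty$. For finite $\beta$, it is *$\beta$-complete* if
$$\int_1^\infty\exp\Big(2\beta\sum_{d\in D,\ d\le r}\frac1d\Big)\frac{dr}{r^2}=\infty.$$

This property passes to supersets of $D$ and to the shifted sets $\{d-a\mid d\in D,\ d>a\}$ for $a\in\mathbb N$. The next statement is the dual form of the theorems of Müntz–Szász and Fuchs; see Appendix A.

**Proposition 2.3.** *The set $D$ fails to be $\beta$-complete if and only if there is a nonzero finite signed measure $\nu$ on $(0,\infty)$ such that $t\mapsto t$ is $\beta$-light for $|\nu|$ and $\int t^d\,d\nu=0$ for all $d\in D$.*

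## 3 How to remove a constraint on degrees?

To prove (1), we start from $U\equiv_DW$ and enlarge $D$ until it equals $\mathbb N$. We use two operations on motifs. One adds to degrees and the other multiplies them. The proofs for this section are in Appendix B.

**Adding to degrees.** Let $H$ be a motif with a root $o$, and put $g_W=t_{\{o\}}(H,W)$. *Attaching* $H$ at a vertex $v$ means identifying $v$ with the root of a new copy of $H$. This multiplies the integrand by $g_W(x_v)$. We call $H$ *positive* for $W$ if $g_W\ge0$ and $W=0$ almost everywhere on $\{g_W=0\}\times[0,1]$.

**Lemma 3.1** (Attaching). *Let $m\in\mathbb N$, and suppose that $g_U,g_W\ge0$ and that $g_U^{1/m},g_W^{1/m}$ are $\beta$-light. Let $F$ be a motif and $S\subseteq V(F)$. For $v\in S$, let $N_v\subseteq\mathbb N$ be such that $mN_v$ is $\beta$-complete. Assume that $U$ and $W$ give the same density to every motif obtained from $F$ by attaching $j_v\in N_v$ copies of $H$ at each $v\in S$. Then, for every Borel set $Y\subseteq(0,\infty)$, the integral*
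$$\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in S}\mathbf 1_Y(g_W(x_v))\,dx$$
*is unchanged when $W$ is replaced by $U$. In particular, if $H$ is positive for both kernels, then $t(F,U)=t(F,W)$.*

**Multiplying degrees.** A set $J\subseteq V(F)$ is *scattered* if no two of its vertices are adjacent or have a common neighbor. Let $F^{J,j}$ consist of $j$ copies of $F$ identified along $J$. This graph is simple, and
$$t(F^{J,j},W)=\int t_J(F,W)^j.\tag{2}$$

**Lemma 3.2** (Gluing). *Let $U\equiv_DW$ and $m\in\mathbb N$. Assume that, for every motif $F$ and every nonempty scattered set $J$,*
$$t(F^{J,j},U)=t(F^{J,j},W)\ \text{ for all } j\in m\mathbb N\quad\Longrightarrow\quad t(F,U)=t(F,W).\tag{3}$$
*Then $U\equiv_{D'}W$, where $D'=D\cup\{a\in\mathbb N\mid am\mathbb N\subseteq D\}$.*

**The method.** For nonnegative kernels we proceed as follows, with $q=\gcd D$.

- **Step 1 (Attach).** Use a positive gadget whose root has degree $q$ to pass from $D$ to $q\mathbb N$.
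- **Step 2 (Glue).** Recover a rooted density from its $q$th power to pass from $q\mathbb N$ to $\mathbb N$.
- **Step 3 (Identify).** Apply the uniqueness theorem for bounded kernels.

## 4 Thresholds for universality

### 4.1 Graphs of a fixed size

We call $\mathcal F_D$ *universal in dimension $n$* if it is dense in the continuous permutation-invariant functions on symmetric $n\times n$ matrices with entries in $[0,1]$.

**Theorem 4.1** (Fixed dimension). *The class $\mathcal F_D$ is universal in dimension $n$ if and only if $|D|\ge n$.*

In particular, every infinite $D$ is universal in every dimension. The operations of Section 3 create arbitrarily large degrees, so finite sets $D$ need a different argument. It appears in Appendix C.

### 4.2 Graphs of any size

**Theorem 4.2** (Müntz–Szász theorem for graphons). *The class $\mathcal F_D$ is dense in $C(\mathcal W_0)$ if and only if $\sum_{d\in D}1/d=\infty$.*

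Below this threshold, the obstruction is not confined to a few special inputs.

**Theorem 4.3** (Lower bound for every target). *Suppose that $S_D<\infty$. For any two graphons $U,W$ there are graphons $U'\equiv_DW'$ with*
$$\delta_\square(U,U')\le12\sqrt{S_D}\qquad\text{and}\qquad\delta_\square(W,W')\le12\sqrt{S_D}.$$
*Consequently, if $f\colon\mathcal W_0\to\mathbb R$ is $1$-Lipschitz and $\widehat f$ is any function of the densities of the motifs in $\mathcal G_D$, then*
$$\sup_{\mathcal W_0}|f-\widehat f|\ \ge\ \frac{\max f-\min f}{2}-12\sqrt{S_D}.$$

The first term on the right is the error of the best constant. The bound allows arbitrary nonlinear readouts. When $\widehat f$ is continuous, the supremum can be restricted to finite simple graphs.

For example, take $D=\{2^j\mid j>k\}$, so that $S_D=2^{-k}$. This model is continuous in the cut metric and universal in every dimension. Yet its worst-case error for the edge density is at least $\frac12-12\cdot2^{-k/2}$, while the constant $\frac12$ has error $\frac12$. Both theorems are proved in Appendix D.

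### 4.3 Signed weights

Let $\mathcal W_\pm$ be the compact space of kernels with values in $[-1,1]$. For polynomials on $[-1,1]$, it is enough that the even and the odd exponents each have a divergent reciprocal sum. Kernels require one more condition, as we show in Appendix E.

**Theorem 4.4** (Signed weights). *The class $\mathcal F_D$ is dense in $C(\mathcal W_\pm)$ if and only if*
$$\sum_{d\in D\text{ even}}\frac1d=\infty,\qquad\sum_{d\in D\text{ odd}}\frac1d=\infty,\qquad\text{and some }d\in D\text{ satisfies }d\equiv2\pmod4.$$

### 4.4 Unbounded weights

Unbounded nonnegative kernels arise as limits of rescaled sparse graphs [15]. Consider
$$K_\beta=\{W\ge0\mid\|W\|_p\le p^{1/\beta}\text{ for all }p\ge1\}.$$
Then $K_\infty=\mathcal W_0$, and every nonnegative $\beta$-light kernel is a multiple of an element of $K_\beta$. Nonnegativity and $L^p$ bounds pass to cut-norm limits, because averages over the cells of any finite partition converge. By Proposition 2.1, the set $K_\beta$ is therefore compact and all densities are continuous on it.

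**Theorem 4.5** (Degrees versus tails). *Let $0<\beta<\infty$. The class $\mathcal F_D$ is dense in $C(K_\beta)$ if and only if $D$ is $\beta$-complete.*

If $D$ has natural density $\rho$, universality holds when $2\beta\rho>1$ and fails when $2\beta\rho<1$. For Gaussian tails, the critical proportion of degrees is one quarter. The proof is in Appendix F. Its main point is a truncation after which densities with many roots have tails no heavier than those of a single edge.

## 5 Conclusions and future work

For degree-restricted models, universality in a fixed dimension depends only on the number of degrees, while universality across dimensions depends on their reciprocal sum. Theorem 4.3 shows that the first property, even when it holds in all dimensions, guarantees almost nothing about the second.

Our positive results give no approximation rates, and we do not know whether the square root in Theorem 4.3 is optimal. The threshold $|D|\ge n$ concerns weighted graphs. Simple graphs may need far fewer degrees.

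## A Missing details from Section 2

**Proof of Proposition 2.3.** The Müntz–Szász theorem states that $\operatorname{span}(\{1\}\cup\{t^d\mid d\in D\})$ is dense in $C[0,1]$ exactly when $S_D=\infty$. The case $\beta=\infty$ follows by duality. Indeed, we may rescale $\nu$ to live on $(0,1]$ and add an atom at zero to cancel its total mass.

Let $\beta<\infty$. Fuchs' theorem concerns a constant $c>0$ and a sequence $\Lambda$ of positive numbers whose gaps are bounded below. It states that $\{s^\lambda e^{-cs}\}_{\lambda\in\Lambda}$ is complete in $L^2(0,\infty)$ if and only if
$$\int_1^\infty\exp\Big(2\sum_{\lambda\in\Lambda,\ \lambda\le r}\frac1\lambda\Big)\frac{dr}{r^2}=\infty.$$
We substitute $s=t^\beta$ and take $\Lambda=D/\beta$. This condition then says that $D$ is $\beta$-complete.

If the condition fails, choose a real nonzero $f\in L^2$ orthogonal to all $s^\lambda e^{-s}$. The measure $f(s)e^{-s}ds$ has the required properties.

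Suppose the condition holds. Let $\int e^{cs}d|\nu|<\infty$ for some $c>0$, and let $\int s^\lambda d\nu=0$ for all $\lambda\in\Lambda$. For a continuous $\phi$ with compact support in $(0,\infty)$, put $f(s)=\int\phi(s/u)\,d\nu(u)$. This function is continuous, and $|f(s)|\le Ce^{-2c's}$ for some $c'>0$. By Fubini's theorem, $\int s^{\lambda-1}f(s)\,ds=0$ for $\lambda\in\Lambda$.

The exponents $\lambda-1$ with $\lambda>1$ also satisfy Fuchs' condition. Applying his theorem to $f(s)e^{c's}\in L^2$ gives $f=0$. Hence $\int\phi(1/u)\,d\nu(u)=0$ for every $\phi$, and $\nu=0$. ∎

We record one consequence for each direction of our theorems.

**Lemma A.1.** *Let $D$ be $\beta$-complete. On a probability space, let $\tau_1,\tau_2\ge0$ be $\beta$-light and let $h_1,h_2\in L^2$. If $\int h_1\tau_1^d=\int h_2\tau_2^d$ for all $d\in D$, then $\int h_1\mathbf 1_Y(\tau_1)=\int h_2\mathbf 1_Y(\tau_2)$ for every Borel set $Y\subseteq(0,\infty)$.*

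**Proof.** The difference of the last two integrals defines a signed measure $\nu(Y)$. By Cauchy–Schwarz, the identity function is $\beta$-light for $|\nu|$. Proposition 2.3 gives $\nu=0$. ∎

**Lemma A.2.** *Let $\nu\ne0$ be a finite signed measure on $\mathbb R\setminus\{0\}$. Suppose that the identity is $\beta$-light for $|\nu|$ and that $\int t^d\,d\nu=0$ for $d\in D$. Then there are $\beta$-light kernels $U\equiv_DW$ with $\delta_\square(U,W)>0$. They are nonnegative if $\nu$ lives on $(0,\infty)$.*

**Proof.** Scale $\nu$ to have total variation one, and add atoms at zero to its positive and negative parts. This gives distinct probability measures $\mu,\mu'$ with equal moments of all orders in $D$.

Let $f\colon[0,1]\to\mathbb R$ have law $\mu$. Put $U(x,y)=U(y,x)=f(2x)$ for $x<\frac12\le y$, and $U=0$ elsewhere. Define $W$ from $\mu'$ in the same way. Then
$$t(F,U)=2^{-|V(F)|}\sum_I\prod_{v\in I}\int t^{\deg v}d\mu,$$
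where $I$ ranges over the independent sets of $F$ with independent complement. Thus $U\equiv_DW$.

The $L^1$ distance between the degree functions $\int U(\cdot,y)dy$ and $\int W(\cdot,y)dy$ is at most $2\|U-W\|_\square$. Kernels at cut distance zero therefore have the same degree law. Twice the degree function of $U$ has law $(\mu+\delta_a)/2$, where $a$ is the mean of $\mu$. This law has mean $a$, so it determines $\mu$. Hence $\delta_\square(U,W)>0$. ∎

Multiplying both kernels by a small constant places them in $K_\beta$, or in $\mathcal W_\pm$ in the bounded signed case.

## B Missing proofs from Section 3

**Proof of Lemma 3.1.** Put $\tau=g^{1/m}$ for each kernel. The hypothesis equates the two integrals with weights $\tau(x_v)^{e_v}$, for all choices of $e_v\in mN_v$. We replace these weights by $\mathbf 1_Y(g(x_v))$ one vertex at a time.

To treat $v$, fix the weights at the other vertices and integrate out their variables. By Hölder's inequality, the result is an $L^2$ function of $x_v$. Lemma A.1, with exponents $mN_v$, justifies the replacement. The last assertion is the case $Y=(0,\infty)$. ∎

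**Proof of Lemma 3.2.** Call a vertex *bad* if its degree is not in $D$. Say that $F\in\mathcal G_{D'}$ has *type* $(k,s)$ if its bad vertices can be partitioned into independent sets $I_1,\dots,I_k$, and $I_1$ can be partitioned into scattered sets $J_1,\dots,J_s$. Here $k\ge1$, $s\ge0$, and empty parts are allowed. Every $F\in\mathcal G_{D'}$ has a type. We prove $t(F,U)=t(F,W)$ by lexicographic induction on the type.

If $s=0$, then either $k=1$ and $F\in\mathcal G_D$, or $F$ has type $(k-1,|I_2|)$. If $s\ge1$ and $J_1$ is empty, then $F$ has type $(k,s-1)$.

Otherwise, consider $F^{J_1,j}$ with $j\in m\mathbb N$. The degrees in $J_1$ are multiplied by $j$, so they now lie in $D$. Every other vertex keeps its degree. The copies of $I_1\setminus J_1$ form an independent set, as do the copies of each $I_i$ with $i\ge2$.

For $i\ge2$, the copies of $J_i$ form a scattered set. Indeed, a common neighbor of two vertices in different copies of $F$ would lie in $J_1$, which is impossible because $I_1$ is independent. Thus $F^{J_1,j}$ has type $(k,s-1)$. The induction hypothesis and (3) complete the proof. ∎

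The next lemma supplies the gadgets and a bound on rooted densities.

**Lemma B.1.**

1. *If $q=\gcd D$, there is a bipartite motif with a root of degree $q$ and all other degrees in $D$.*
2. *Every rooted bipartite motif is positive for every nonnegative kernel.*
3. *For even $d$, the rooted motif $K_{d,d}$ is positive for every kernel.*
4. *If $J$ is scattered and $1<s\le2$, there is $C=C(F,W,s)$ such that*
$$|t_J(F,W)(x_J)|\le C\prod_{v\in J}\|W(x_v,\cdot)\|_s^{\deg v}.\tag{4}$$

**Proof.** (1) Write $q+a_1+\dots+a_k=b_1+\dots+b_l$ with all $a_i,b_j\in D$. Pairing half-edges gives a bipartite multigraph with left degrees $q,a_1,\dots,a_k$ and right degrees $b_1,\dots,b_l$. Fix $d\in D$. Replace each edge $xy$ by a new copy of $K_{d,d}$ with one edge $uv$ removed, together with the edges $xv$ and $uy$. The result is simple and bipartite, old degrees are unchanged, and new vertices have degree $d$.

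(2) Embed the motif in some $K_{m,m}$. Let $Z=\{g_W=0\}$ and $V(x,y)=\mathbf 1_Z(x)\min(W(x,y),1)$. Two applications of Jensen's inequality give
$$0=\int_Zg_W\ge\int\prod_{i,j\le m}V(x_i,y_j)\ge\Big(\int V\Big)^{m^2}.$$

(3) Put $c(x_1,\dots,x_d)=\int\prod_iW(x_i,y)\,dy$. Then $g_W(x_1)=\int c^d\,dx_2\cdots dx_d\ge0$, and $c$ vanishes almost everywhere on $Z^d$. For bounded $f$ supported on $Z$, we get
$$\int\Big(\int f(x)W(x,y)\,dx\Big)^ddy=\int c\prod_if(x_i)=0.$$
Since $d$ is even and $f$ is arbitrary, $W$ vanishes on $Z\times[0,1]$.

(4) The edges meeting $J$ have distinct endpoints outside $J$. As a function of the integrated variables, the product over these edges therefore has $L^s$ norm $\prod_{v\in J}\|W(x_v,\cdot)\|_s^{\deg v}$. The product over the other edges does not depend on $x_J$ and lies in $L^{s/(s-1)}$. Apply Hölder's inequality. ∎

Step 1 of the method now follows for every $\beta$.

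**Lemma B.2.** *Let $D$ be $\beta$-complete and $q=\gcd D$. If $U,W\in K_\beta$ and $U\equiv_DW$, then $U\equiv_{q\mathbb N}W$.*

**Proof.** Take the gadget of Lemma B.1(1), which is positive by part (2). By (4), we have $g_W(x)^{1/q}\le C\|W(x,\cdot)\|_2$. For $p\ge2$, the $L^p$ norm of $x\mapsto\|W(x,\cdot)\|_2$ is at most $\|W\|_p$. So $g_W^{1/q}$ is $\beta$-light, and likewise for $U$. Given $F\in\mathcal G_{q\mathbb N}$, apply Lemma 3.1 with $S=V(F)$, $m=q$ and $N_v=\{j\in\mathbb N\mid\deg v+qj\in D\}$. ∎

## C Proof of Theorem 4.1

For a multigraph $F$ and a symmetric $n\times n$ matrix $A$, let
$$\hom(F,A)=\sum_{x\colon V(F)\to[n]}\ \prod_{uv\in E(F)}A_{x_ux_v}.$$
Loops are allowed and contribute two to the degree. For motifs, this equals $n^{|V(F)|}t(F,A)$. We write $\circ$ for the entrywise product. The proof uses three lemmas, of which the first is Steinig's [12].

**Lemma C.1.** *Let $a,b\in[0,\infty)^n$ and $|D|\ge n$. If $\sum_ia_i^d=\sum_ib_i^d$ for all $d\in D$, then $b$ is a permutation of $a$.*

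**Proof.** The integer-valued step function $\phi(t)=\#\{i\mid a_i>t\}-\#\{i\mid b_i>t\}$ vanishes for negative $t$ and for large $t$. Its total variation is at most $2n$. If it is nonzero, it therefore has $k\le n-1$ sign changes, which we locate at points $0<t_1<\dots<t_k$.

Some nonzero combination $P$ of $k+1$ of the monomials $t^{d-1}$, $d\in D$, vanishes at these points. By Descartes' rule of signs, they are its only positive zeros and they are simple. Hence $\int_0^\infty P\phi\ne0$. This contradicts $d\int_0^\infty t^{d-1}\phi=\sum_ia_i^d-\sum_ib_i^d=0$. ∎

**Lemma C.2.** *Suppose that $D$ contains some $d\ge2$. If $A,B$ are nonnegative symmetric $n\times n$ matrices and $A\equiv_DB$, then $\hom(F,A)=\hom(F,B)$ for every multigraph $F$ with degrees in $D$.*

**Proof.** A *link* is a simple graph $\Gamma$ with two terminals of degree $d-1$ and all other degrees equal to $d$. Let $\Gamma_A$ be its matrix of homomorphism counts, indexed by the images of the terminals. Inserting $j$ copies of $\Gamma$ in series into an edge preserves old degrees and creates only vertices of degree $d$. It replaces the matrix $A$ on that edge by $(A\Gamma_A)^jA$.

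Let $\Gamma$ be $K_{d,d}$ minus an edge, with the ends of that edge as terminals. The matrix $\Gamma_A$ is symmetric. It is positive wherever $A$ is, and it is positive only on pairs joined by a walk of length three in the support of $A$.

Build a second link $\Theta$ by joining two terminals with $d-1$ parallel edges and inserting $k\ge1$ copies of $\Gamma$ into all but one of them. Then
$$\Theta_A=A\circ\big((A\Gamma_A)^kA\big)^{\circ(d-2)}.$$
We claim that $\operatorname{rank}(A\Theta_AA)=\operatorname{rank}A$ for all large $k$. All these matrices split over the components of the support of $A$, so we may assume that $A$ is nonzero and connected. Note that $A\Gamma_A\ge cA^2$ entrywise for some $c>0$.

*Case 1: the support is not bipartite.* Then $A\Gamma_A$ is primitive. Let $\lambda$ be its Perron eigenvalue. By the Perron–Frobenius theorem, the symmetric matrices $\lambda^{-k}(A\Gamma_A)^kA$ converge to a positive matrix of rank one.

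*Case 2: the support is bipartite, with sides $X,Y$.* Then $A\Gamma_A$ is block diagonal, with primitive blocks $A_{XY}(\Gamma_A)_{YX}$ and $A_{YX}(\Gamma_A)_{XY}$. The second block is the transpose of $(\Gamma_A)_{YX}A_{XY}$, so both have the same Perron eigenvalue $\lambda$. The $X\times Y$ block of $\lambda^{-k}(A\Gamma_A)^kA$ converges to a positive matrix of rank one, and the $Y\times X$ block converges to its transpose.

In both cases there is a positive vector $u$ such that the limit has entry $u_xu_y$ whenever $A_{xy}>0$. With $\Lambda=\operatorname{diag}(u_x^{d-2})$, it follows that
$$\lambda^{-k(d-2)}A\Theta_AA\ \longrightarrow\ A\Lambda A\Lambda A=\Lambda^{-1/2}\big(\Lambda^{1/2}A\Lambda^{1/2}\big)^3\Lambda^{-1/2}.$$
The limit has the rank of $A$. Rank is lower semicontinuous, which proves the claim.

Fix $k$ large enough for both $A$ and $B$. Then $A\Theta_A$ is invertible on the range of $A$, and likewise for $B$. Let $\chi$ be the product of the characteristic polynomials of these two restrictions, and put $P=1-\chi/\chi(0)$. Then
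$$P(0)=0,\qquad P(A\Theta_A)A=A,\qquad P(B\Theta_B)B=B.$$
Substitute these expressions on every edge and loop of $F$, and expand. In each term, every edge and loop contains at least one copy of $\Theta$, so the resulting graph is simple and lies in $\mathcal G_D$. The coefficients are the same for $A$ and $B$. ∎

**Lemma C.3.** *Let $|D|\ge n\ge2$ and $\gcd D=1$. Let $A,B$ be nonnegative symmetric $n\times n$ matrices with $\hom(F,A)=\hom(F,B)$ for all multigraphs $F$ with degrees in $D$. Then $B=\Pi A\Pi^\top$ for a permutation matrix $\Pi$.*

**Proof.** Let $H$ be the gadget of Lemma B.1(1), whose root has degree one. Let $g\in\mathbb R^n$ be its vector of rooted homomorphism counts into $A$. Since $H$ is bipartite, $g$ is positive at each non-isolated node.

Fix $d\in D$ with $d\ge2$, and define
$$\Delta=\operatorname{diag}(g_x^{d-2}),\qquad L_A=A\Delta^{1/2},\qquad\widetilde A=\Delta^{1/2}A\Delta^{1/2},\qquad z_A=\Delta^{1/2}g.$$
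For $e\in D$, let $T_A^e=\sum_x\ell_x^{\otimes e}$, where $\ell_x$ are the rows of $L_A$. Define the same objects for $B$. Fix a subset $D_0\subseteq D$ of size $n$.

Consider a complete contraction of copies of $\widetilde A$, $z_A$ and the tensors $T_A^e$ with $e\in D_0$. Each $T_A^e$ acts as a vertex of degree $e$. The remaining pieces have four possible forms:
$$L_A\widetilde A^kL_A^\top=(A\Delta)^{k+1}A,\qquad L_A\widetilde A^kz_A=(A\Delta)^{k+1}g,$$
$$z_A^\top\widetilde A^kz_A=g^\top\Delta(A\Delta)^kg,\qquad\operatorname{tr}\widetilde A^k=\operatorname{tr}(A\Delta)^k.$$
Each $\Delta$ represents a vertex carrying $d-2$ copies of $H$. Each of its two adjacent factors, $A$ or $g$, adds one to its degree. The contraction is therefore $\hom(F,A)$ for a multigraph $F$ with degrees in $D$, and it has the same value for $B$.

Complete contractions span the polynomial $\mathrm O(n)$-invariants of a finite tuple of tensors [16], and polynomial invariants separate the orbits of a compact group. Hence some $Q\in\mathrm O(n)$ satisfies $Q\widetilde AQ^\top=\widetilde B$, $Qz_A=z_B$, and
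$$\sum_x(L_Az)_x^e=\sum_x(L_BQz)_x^e\qquad(z\in\mathbb R^n,\ e\in D_0).$$

The vector $L_Az_A=A\Delta g$ is positive at the non-isolated nodes, and the other rows of $L_A$ vanish. The same holds for $B$. Thus $L_Az$ and $L_BQz$ are nonnegative for all $z$ near $z_A$. By Lemma C.1, they are permutations of each other. Finitely many proper subspaces cannot cover an open set, so $L_BQ=\Pi L_A$ for a single permutation matrix $\Pi$.

Finally, $\Delta$ is positive on the non-isolated nodes, so $A=L_A\widetilde A^{+}L_A^\top$, where $+$ denotes the pseudoinverse. The same formula for $B$ gives $B=L_BQ\widetilde A^{+}Q^\top L_B^\top=\Pi A\Pi^\top$. ∎

**Proof of Theorem 4.1.** By Stone–Weierstrass, we must decide when $A\equiv_DB$ forces $A$ and $B$ to agree up to permutation. For $n=1$, any motif $K_{d,d}$ with $d\in D$ suffices.

Let $|D|\ge n\ge2$ and $q=\gcd D$. By Lemma C.2, the counts agree for all multigraphs with degrees in $D$. Replacing every edge and loop by $q$ parallel copies shows that $A^{\circ q}$ and $B^{\circ q}$ have equal counts for all multigraphs with degrees in $D/q$. Apply Lemma C.3 and take entrywise $q$th roots.

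Now let $|D|<n$. By invariance of domain, the map $a\mapsto(\sum_ia_i^d)_{d\in D}$ is not injective on $\{0<a_1<\dots<a_n<1\}$. Choose $a\ne b$ with the same image. Since $\hom(F,aa^\top)=\prod_v\sum_ia_i^{\deg v}$, we have $aa^\top\equiv_Dbb^\top$. The diagonals of these matrices are different multisets, so the matrices do not agree up to permutation. ∎

## D Missing proofs from Section 4.2

**Proof of Theorem 4.2.** If $S_D<\infty$, Proposition 2.3 and Lemma A.2 show that (1) fails.

Suppose that $S_D=\infty$ and $U\equiv_DW$. Lemma B.2 gives $U\equiv_{q\mathbb N}W$. Rooted densities take values in $[0,1]$, where the identity function is a uniform limit of polynomials in $t^q$. By (2), the implication (3) holds with $m=q$. Lemma 3.2 gives $U\equiv_{\mathbb N}W$, and Proposition 2.1 gives $\delta_\square(U,W)=0$. ∎

For Theorem 4.3, we construct a function of small mass that has the same exponential moments on $D$ as a probability density concentrated near zero. Write $S=S_D$ and $\eta=\sqrt S$. Let $\gamma(s)=\eta^{-2}se^{-s/\eta}$. This probability density on $(0,\infty)$ has mean $2\eta$ and Laplace transform $(1+\eta z)^{-2}$.

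**Lemma D.1.** *There is a real function $k\in L^1(0,\infty)$ with $\int k=0$, $\|k\|_1\le4\eta$, and $\int k(s)e^{-ds}\,ds=\int\gamma(s)e^{-ds}\,ds$ for all $d\in D$.*

**Proof.** On $\operatorname{Re}z\ge0$, define
$$B(z)=\prod_{d\in D}\frac{d-z}{d+z},\qquad G(z)=\frac{1-B(z)}{(1+\eta z)^2}.$$
The product converges locally uniformly and $|B|\le1$, so $G$ lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem [10], $G$ is the Laplace transform of some $k\in L^2(0,\infty)$. The function $k$ is real because $G$ is real on the positive axis. The moment identities hold because $B$ vanishes on $D$.

We have $B(iy)=\exp(-2i\sum_{d\in D}\arctan(y/d))$. Therefore $|1-B(iy)|\le2S|y|$ and $|\frac{d}{dy}B(iy)|\le2S$, which give
$$|G(iy)|\le\frac{2S|y|}{1+\eta^2y^2},\qquad\Big|\frac d{dy}G(iy)\Big|\le\frac{6S}{1+\eta^2y^2}.$$
By Plancherel's theorem, $\|k\|_2\le S\eta^{-3/2}$ and $\|sk\|_2\le3S\eta^{-1/2}$. Splitting the integral at $s=\eta$ and applying Cauchy–Schwarz, we obtain
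$$\|k\|_1\le\eta^{1/2}\|k\|_2+\eta^{-1/2}\|sk\|_2\le4S/\eta=4\eta.$$
Finally, $\int k=G(0)=0$. ∎

**Proof of Theorem 4.3.** Let $k^\pm$ be the positive and negative parts of $k$. They have a common mass $\kappa\le2\eta$. For $d\in D$, put
$$m_d=\int(\gamma+k^-)(s)\,e^{-ds}\,ds=\int k^+(s)\,e^{-ds}\,ds.$$

Consider $\Omega=[0,1]\times(0,\infty)\times\{1,2\}$. Give its first sheet the density $(\gamma+k^-)(s)/(1+2\kappa)$ and its second sheet the density $k^+(s)/(1+2\kappa)$. This is a standard atomless probability space, so graphons on $\Omega$ can be transported to $[0,1]$. Define
$$U'\big((x,s,i),(x',s',i')\big)=e^{-s-s'}\cdot\begin{cases}U(x,x')&i=i'=1,\\W(x,x')&i=i'=2,\\0&i\ne i'.\end{cases}$$
Define $W'$ by exchanging $U$ and $W$. For connected $F\in\mathcal G_D$,
$$t(F,U')=\big(t(F,U)+t(F,W)\big)\prod_{v\in V(F)}\frac{m_{\deg v}}{1+2\kappa}.$$
This expression is symmetric in $U$ and $W$. Since densities multiply over components, $U'\equiv_DW'$.

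Compare $U'$ with the pullback $U(x,x')$ to $\Omega$, which is at cut distance zero from $U$. The measure on $\Omega$ is a mixture of the density $\gamma$ on the first sheet and a remainder of weight at most $2\kappa\le4\eta$. Pairs involving the remainder contribute at most $8\eta$ to the $L^1$ distance. On the other pairs the difference is at most $1-e^{-s-s'}\le s+s'$, whose mean is $4\eta$. Thus $\delta_\square(U,U')\le12\eta$, and likewise for $W$.

For the last assertion, let $U$ maximize $f$ and let $W$ minimize it. Then $f(U')-f(W')\ge\max f-\min f-24\eta$, while $\widehat f(U')=\widehat f(W')$. The error at one of these two graphons is at least half of this difference. ∎

## E Proof of Theorem 4.4

**Necessity.** Suppose the sum over even degrees converges. Proposition 2.3 gives a nonzero measure $\nu$ of bounded support in $(0,\infty)$ that annihilates $t^d$ for even $d\in D$. Let $\check\nu$ be its reflection through zero. Then $\nu+\check\nu$ annihilates these powers and all odd powers, so Lemma A.2 shows that (1) fails. If the sum over odd degrees converges, argue in the same way with $\nu-\check\nu$.

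Suppose instead that no element of $D$ is congruent to $2$ modulo $4$. Let $\sigma\colon[0,1]\to\{\pm1\}$ have mean zero, and put $W(x,y)=\sigma(x)\sigma(y)$. If $F\in\mathcal G_D$ has a vertex of odd degree, then $t(F,\pm W)=0$. Otherwise all its degrees are divisible by four. It then has an even number of edges, and $t(F,\pm W)=1$. Thus $W\equiv_D-W$. However, their triangle densities are $1$ and $-1$.

**Sufficiency.** Let $U\equiv_DW$, and choose $2m\in D$ with $m$ odd. Among the residue classes of $\mathbb N$ modulo $2m$, there are an even class $C_0$ and an odd class $C_1$ whose intersections with $D$ have divergent reciprocal sums. We enlarge the set of degrees in four stages. Each use of Lemma 3.1 has $\beta=\infty$, and its gadget is positive by Lemma B.1(3).

1. Given a motif with degrees in $C_0\cup C_1$, attach $j_v$ copies of $K_{2m,2m}$ at each vertex, where $\deg v+2mj_v\in D$. Lemma 3.1 gives $U\equiv_{C_0\cup C_1}W$.
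2. Fix $e\in C_0$. Given a motif with degrees in $2m\mathbb N\cup C_1$, attach $j_v\equiv1\pmod{2m}$ copies of $K_{e,e}$ at each vertex of even degree. The result has degrees in $C_0\cup C_1$, so $U\equiv_{2m\mathbb N\cup C_1}W$.
3. Since $m$ is odd, the identity function on $[-1,1]$ is a uniform limit of polynomials in $t^m$. Hence (3) holds, and Lemma 3.2 gives $U\equiv_{2\mathbb N\cup C_1}W$.
4. Given any motif, attach $j_v$ copies of $K_{2,2}$ at each vertex of odd degree, where $\deg v+2j_v\in C_1$. Lemma 3.1 gives $U\equiv_{\mathbb N}W$.

Proposition 2.1 now gives $\delta_\square(U,W)=0$. ∎

## F Proof of Theorem 4.5

Necessity follows from Proposition 2.3 and Lemma A.2. For sufficiency, let $D$ be $\beta$-complete and $q=\gcd D$. Its supersets $q\mathbb N$ and $\mathbb N$ are also $\beta$-complete.

For $W\in K_\beta$, let $g_W$ be the rooted density of $K_{q,q}$. Fix $R>1$, and put
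$$T=\{1/R\le g_W\le R\},\qquad W_R=W\,\mathbf 1_{T\times T}.$$

**Lemma F.1.** *For every motif $F$ and nonempty scattered set $J$, the function $t_J(F,W_R)$ is $\beta$-light.*

**Proof.** Let $w(x)=\|W(x,\cdot)\|_1$ and $r(x)=\max(1,\|W(x,\cdot)\|_2)$. The function $r$ is $\beta$-light. For $x\in T$, Jensen's inequality gives
$$\Big(\int W(x,y)w(y)^{q-1}dy\Big)^q\le\int\Big(\int W(x,y)\prod_{i=2}^qW(x_i,y)\,dy\Big)^qdx_2\cdots dx_q=g_W(x)\le R.$$
For $y\in T$, inequality (4) and Hölder's inequality give
$$R^{-1/q}\le g_W(y)^{1/q}\le C\|W(y,\cdot)\|_{4/3}\le C\big(w(y)r(y)\big)^{1/2}.$$
Thus $w\ge c/r$ on $T$ for some $c>0$.

Let $L\ge1$, and split the integral of $W_R(x,y)$ according to whether $r(y)\le L$. The two bounds above handle the first part. Cauchy–Schwarz and Markov's inequality handle the second. For every $N\in\mathbb N$, we obtain
$$\|W_R(x,\cdot)\|_1\le(L/c)^{q-1}R^{1/q}+r(x)\,\|r\|_{2N}^N\,L^{-N}.$$
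Taking $L=r(x)^{1/N}$ gives $\|W_R(x,\cdot)\|_1\le C_N\,r(x)^{(q-1)/N}$.

Now interpolate between this bound and $\|W_R(x,\cdot)\|_2\le r(x)$. For every $\theta>0$, taking $N$ large and $s>1$ close to one gives $\|W_R(x,\cdot)\|_s\le Cr(x)^\theta$. With $\theta=1/\sum_{v\in J}\deg v$, inequality (4) yields
$$0\le t_J(F,W_R)(x_J)\le C\max_{v\in J}r(x_v).$$
The right side is $\beta$-light. ∎

**Lemma F.2.** *Suppose that $\mathbb N$ is $\beta$-complete, that $U\equiv_{\mathbb N}W$, and that the rooted densities $h_U,h_W$ of $K_{2,2}$ are $\beta$-light. Then $\delta_\square(U,W)=0$.*

**Proof.** In this proof, powers and polynomials of a kernel refer to its integral operator. We have $h_W(x)=\|W^2(x,\cdot)\|_2^2$. For $k\ge4$, Cauchy–Schwarz gives
$$|W^k(x,y)|\le\|W\|_2^{k-4}\sqrt{h_W(x)h_W(y)}.$$
Let $P(z)$ be a polynomial divisible by $z^4$, and let $M>0$. The kernel
$$\widehat W(x,y)=\mathbf 1_{(0,M]}(h_W(x))\,P(W)(x,y)\,\mathbf 1_{(0,M]}(h_W(y))$$
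is therefore bounded. Define $\widehat U$ in the same way.

Expanding $P$ writes $t(F,\widehat W)$ as a linear combination of densities of subdivisions of $F$, weighted by $\mathbf 1_{(0,M]}(h_W)$ at the original vertices. Lemma 3.1, with $m=1$ and $N_v=\mathbb N$, shows that each term has the same value for $U$. Hence $\widehat U\equiv_{\mathbb N}\widehat W$, and $\delta_\square(\widehat U,\widehat W)=0$ by Proposition 2.1.

By Lemma B.1(3), both $W$ and $P(W)$ vanish on $\{h_W=0\}\times[0,1]$. Thus $\widehat W\to P(W)$ in $L^2$ as $M\to\infty$, and $\delta_\square(P(U),P(W))=0$.

Finally, fix $\Lambda>\max(\|U\|_2,\|W\|_2)$ and take $P_j(z)=z\big(1-(1-z^4/\Lambda^4)^j\big)$. On $[-\Lambda,\Lambda]$ we have $|P_j(z)|\le|z|$ and $P_j(z)\to z$. The eigenvalues of $U$ and $W$ are square-summable, so $P_j(U)\to U$ and $P_j(W)\to W$ in $L^2$. Therefore $\delta_\square(U,W)=0$. ∎

**Proof of Theorem 4.5.** Let $U,W\in K_\beta$ satisfy $U\equiv_DW$. Lemma B.2 gives $U\equiv_{q\mathbb N}W$. Lemma 3.1, with $H=K_{q,q}$, $m=q$, $S=V(F)$, $N_v=\mathbb N$ and $Y=[1/R,R]$, then gives $U_R\equiv_{q\mathbb N}W_R$.

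We check (3) for $U_R$ and $W_R$ with $m=q$. The functions $t_J(F,U_R)$ and $t_J(F,W_R)$ are nonnegative, and they are $\beta$-light by Lemma F.1. If their moments of orders in $q\mathbb N$ agree, then Lemma A.1 shows that their laws agree on $(0,\infty)$. Their means therefore agree, as required.

Lemma 3.2 now gives $U_R\equiv_{\mathbb N}W_R$, and Lemmas F.1 and F.2 give $\delta_\square(U_R,W_R)=0$. Since $K_{q,q}$ is positive for both kernels, $U_R\to U$ and $W_R\to W$ in $L^1$ as $R\to\infty$. Hence $\delta_\square(U,W)=0$, which proves (1). ∎
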